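# A complete junction method with exponential convergence for path planning in planar flows of any strength

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic junction method for optimal path planning in planar piecewise constant flows. It finds the best path with at most $k$ segments, to any accuracy, by solving a number of convex programs polynomial in $k$ and in the size of the partition. We prove that $O(\log(1/\varepsilon))$ segments give relative error $\varepsilon$, even when the flow is faster than the vehicle. The only exception is a type of endpoint that can defeat every method with finitely many junctions. For flows slower than the vehicle, time- and energy-optimal paths are approximated in time polynomial in the input size, a speed parameter and $\log(1/\varepsilon)$. Earlier guarantees for flows were polynomial in $1/\varepsilon$. Examples show that our rate is sharp and fails in three dimensions.

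**Keywords:** optimal path planning, junction methods, strong currents, anisotropic regions.

## 1 Introduction

Ocean currents can match or exceed the speed of an underwater vehicle, so a route planner has to take them into account. Common tools include graph search (Soulignac 2011; Kularatne et al. 2018) and level set methods (Sethian 1999). When the flow is constant on each cell of a convex partition, a route can instead be described by a sequence of cells and by its *junctions* with their boundaries.

Zhai, Hou, Zhang and Zhou (2019) search the cell sequences by branch and bound and place the junctions by intermittent diffusion. Their Theorem 4.1 asserts that this method is complete, in probability, if the flow is everywhere slower than the vehicle. It gives no rate, and the search tree can be exponentially large. Its proof also assumes that an optimal path meets each cell boundary at most once. Section 5.1 shows that this assumption can exclude all nearly optimal paths, already with four cells.

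The strongest quantitative results come from computational geometry. Reif and Sun (2004) proved that the minimum-time problem is PSPACE-hard in three dimensions. In the plane they gave a decision procedure of very high complexity and approximation algorithms based on discretization. Cheng, Na, Vigneron and Wang (2008, 2010) treated planar cells with convex distance functions, which include flows slower than the vehicle. For $n$ vertices and cost ratio $\rho$, they find a $(1+\varepsilon)$-optimal path in time $O(\rho^2\log\rho\cdot n^3\varepsilon^{-2}\log(\rho n/\varepsilon))$. They also showed that $O(\rho n^2/\varepsilon)$ segments suffice, and noted that exact shortest paths need not be polygonal. Running times polynomial in $\log(1/\varepsilon)$ are known for isotropic weights (Mitchell and Papadimitriou 1991; Inkulu and Kapoor 2015), but to our knowledge not for flows. On general graphs of convex sets, the joint choice of sequence and junctions is NP-hard (Marcucci et al. 2024).

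This paper makes three contributions to the planar problem.

1. *Polynomial search.* On a partition into $n$ triangles, the mixed integer problem over all paths with at most $k$ segments reduces to $O(n^3k^4)$ convex programs. Cells may be revisited, and the flow is arbitrary.
2. *Completeness without a speed assumption.* The error decreases exponentially in $k$, unless an endpoint lies where three or more cells meet and none of their flows is slower than the vehicle.
3. *High precision in polynomial time.* For flows slower than the vehicle, $k=O(\mu n^3\log(\rho\mu n/\varepsilon))$ suffices, whatever the shapes of the cells. For travel time, $\mu=V/\sqrt{V^2-\max\|u\|^2}$, where $V$ is the vehicle speed and $u$ the flow. The order $\mu\log(1/\varepsilon)$ is optimal.

Our pruning rule adapts the "one angle, one split" rule of Chen and Han (1996). Cheng and Jin (2014) extended that rule to convex distance functions for which critical refractions can be avoided. Here they cannot be avoided, and we handle them by a sliding argument like the one of Mitchell and Papadimitriou (1991).

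Section 2 states the problem, Section 3 the algorithm, and Section 4 the main theorem. Section 5 gives examples. Proofs are collected in the Appendix.

## 2 Problem Statement

Let $\Omega\subset\mathbb R^2$ be a compact polygonal domain, possibly with holes, partitioned into finitely many closed convex polygons $R_\alpha$. The cell $R_\alpha$ carries a constant flow $u_\alpha$, and $\bar u=\max_\alpha\|u_\alpha\|$. Fix $V>0$ and a positive, continuous, convex function $L$ on $\{\|v\|\le V\}$. The main cases are $L=1$ (time) and $L=\|v\|^2+C$ with $C>0$ (energy). For $x_0\ne x_f$, let
$$
J^*=\inf\int_0^T L(v)\,dt
$$
over all $T$ and all measurable $v(t),\alpha(t)$ such that
$$
\dot x=u_{\alpha(t)}+v,\quad x(t)\in R_{\alpha(t)},\quad \|v\|\le V,\quad x(0)=x_0,\quad x(T)=x_f .
$$
On a common boundary the vehicle may thus use the flow of either cell.

A point is *singular* if it is interior to $\Omega$, lies in at least three cells, and every cell containing it has $\|u_\alpha\|\ge V$. There are finitely many singular points, and none if $\bar u<V$.

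We refine the cells into $n$ triangles meeting edge to edge, with $x_0$ and $x_f$ among the vertices. There are at most $3n$ edges and $3n$ vertices. Singularity always refers to the original cells. The cost of a displacement $z$ in a triangle $\Delta$ is
$$
F_\Delta(z)=\min\{tL(v):t\ge0,\ \|v\|\le V,\ t(u_\Delta+v)=z\},
$$
with $\min\emptyset=\infty$. By Jensen's inequality, any motion that uses only the flow $u_\Delta$ costs at least $F_\Delta$ of its displacement. Hence $F_\Delta$ is *sublinear*, that is, subadditive and positively homogeneous. It is lower semicontinuous by compactness, and
$$
F_\Delta(z)\ge c\|z\|,\qquad c=\frac{\min L}{V+\bar u}.
$$

Our bounds use three further parameters.

- $r_0$ is the least distance between two disjoint edges.
- $\rho\ge1$ is the least number such that $F_\Delta(z)\le\rho c\|z\|$ whenever $z$ is parallel to an edge of $\Delta$ and $F_\Delta(z)<\infty$. It is finite for every flow.
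- If $\bar u<V$, then $\mu\ge1$ is the supremum of $\|z\|\|\nabla F_\Delta(z)\|/F_\Delta(z)$ over all $\Delta$ and all points of differentiability.

When $\bar u<V$, both $\rho$ and $\mu$ are at most $\frac{\max L}{\min L}\cdot\frac{V+\bar u}{V-\bar u}$. In that case convexity and continuity give
$$
F_\Delta(z')\ge F_\Delta(z)\Big(1-\mu\frac{\|z'-z\|}{\|z\|}\Big)\qquad(z\ne0).\tag{1}
$$

## 3 Our Method

A *path* $P$ consists of junctions $y_0,\dots,y_m$ and triangles $\Delta_1,\dots,\Delta_m$ with $y_{i-1},y_i\in\Delta_i$. The segments $y_{i-1}y_i$ are its *links*. We write
$$
m(P)=m,\qquad J(P)=\sum_iF_{\Delta_i}(y_i-y_{i-1}).
$$
Let $J_k\ge J^*$ be the least cost of a path from $x_0$ to $x_f$ with at most $k$ links. The results of this section use only that the $F_\Delta$ are nonnegative, sublinear and lower semicontinuous.

### 3.1 Reduced paths

A *cell sequence* from a vertex $s$ is a list $\mathcal C=(\Delta_1,\dots,\Delta_m)$ such that $s\in\Delta_1$ and each $e_i=\Delta_i\cap\Delta_{i+1}$ is an edge. An index $1<i<m$ is a *reversal* if $e_{i-1}=e_i$. At a reversal the vehicle runs along an edge and then returns to the side it came from.

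The junctions that are vertices cut a path into *legs*. If consecutive links have different triangles, each leg follows a cell sequence. We call such a path *reduced* if it has no link of length zero and each leg has at most one reversal.

**Theorem 3.1.** *Every path of finite cost from $x_0$ to $x_f$ can be replaced by a reduced one with no more links and no greater cost.*

### 3.2 Optimizing the junctions

For $x\in\Delta_m$, let $f_{\mathcal C}(x)$ be the least cost of a path from $s$ to $x$ following $\mathcal C$. This is a convex program in the $m-1$ scalar positions $y_i\in e_i$. Fix a tolerance $\eta\ge0$. A *subproblem* is one of two tasks.

- For a vertex $a$ of $\Delta_m$, report that $f_{\mathcal C}(a)=\infty$, or return a path along $\mathcal C$ to $a$ of finite cost $\hat f_{\mathcal C}(a)\le f_{\mathcal C}(a)+\eta$.
- For an edge of $\Delta_m$, decide whether $\mathcal C$ *reaches* it, meaning that $f_{\mathcal C}$ is finite somewhere in its relative interior.

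The second task is needed only when $\bar u\ge V$.

### 3.3 Construction of the decision tree

Fix a *root*, which is a cell sequence $\mathcal R$ of length $\ell\ge2$. Consider its extensions with no reversal at any index $i\ge\ell$. Those with the same length $m$ and the same last two triangles form a *group*. The *apex* of the group is the vertex $a$ of $\Delta_m$ opposite $e_{m-1}$. The two edges of $\Delta_m$ at $a$ are the *left* and *right exits*. Left and right are always as seen when crossing $e_i$ from $\Delta_i$ into $\Delta_{i+1}$.

Let $\mathcal C\ne\mathcal C'$ be in one group, and let $j-1$ be the last index at which they differ. Then $e_{j-1},e'_{j-1},e_j$ are the three edges of $\Delta_j$. We say that $\mathcal C$ is *left of* $\mathcal C'$ if $e_{j-1}$ contains the left endpoint of $e_j$, and *right of* $\mathcal C'$ otherwise.

**Lemma 3.2.** *(i) If $\mathcal C$ is left of $\mathcal C'$ and $x$ is on the right exit, then*
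$$
f_{\mathcal C}(a)+f_{\mathcal C'}(x)\le f_{\mathcal C}(x)+f_{\mathcal C'}(a).
$$
*The same holds with left and right interchanged.*

*(ii) If $\mathcal C$ reaches both exits, then $f_{\mathcal C}(a)<\infty$.*

The lemma allows us to branch at most once in each group.

**Algorithm 1 (main algorithm).** The inputs are $k\ge2$ and $\eta$.

1. For every vertex $s$ and every cell sequence $\mathcal R$ of length two from $s$, run $\mathrm{Grow}(\mathcal R)$.
2. For every $(\Delta_1,\dots,\Delta_m)$ produced in step 1 with $m<k$, run $\mathrm{Grow}(\Delta_1,\dots,\Delta_m,\Delta_{m-1})$.
3. Take all sequences produced, together with those of length one. For each such $\mathcal C$ from $s$, and each vertex $a$ of its last triangle with $f_{\mathcal C}(a)<\infty$, create an arc $s\to a$. Its weight is $\hat f_{\mathcal C}(a)$ and its size is the length of $\mathcal C$.
4. By dynamic programming on the size, find a walk from $x_0$ to $x_f$ of least weight among those of total size at most $k$. Return the corresponding path.

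**Algorithm 2 ($\mathrm{Grow}(\mathcal R)$).** Start with $\mathcal A_\ell=\{\mathcal R\}$. For $m=\ell,\dots,k-1$, form $\mathcal A_{m+1}$ by treating each group within $\mathcal A_m$ as follows.

1. If some member has $f_{\mathcal C}(a)<\infty$, choose a *leader* minimizing $\hat f_{\mathcal C}(a)$. Extend the leader through both exits, the members left of it through the left exit, and the members right of it through the right exit.
2. Otherwise, extend each member through the exit it reaches, if any.

Exits on $\partial\Omega$ are ignored. The output is $\bigcup_m\mathcal A_m$.

**Theorem 3.3.** *Algorithm 1 solves $O(n^3k^4)$ subproblems. If $J_k<\infty$, it returns a path with at most $k$ links and cost at most $J_k+k\eta$.*

## 4 Completeness

Our main result is the following.

**Theorem 4.1.** *Suppose that $J^*<\infty$ and that $x_0,x_f$ are not singular. Let*
$$
B=\rho n\Big(n+\frac{J^*}{c\,r_0}\Big).
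$$
*If $\bar u<V$, one may instead take $B=\mu n^3$. There is an absolute constant $A$ such that, for $0<\varepsilon\le1/2$,*
$$
k\ge AB\log(\rho B/\varepsilon)\quad\Longrightarrow\quad J_k\le(1+\varepsilon)J^*.
$$
*For such $k$ and $\eta\le\varepsilon c\|x_f-x_0\|/k$, Algorithm 1 returns a path of cost at most $(1+2\varepsilon)J^*$ after $O(n^3k^4)$ subproblems.*

An upper bound on $J^*$ is enough for choosing $k$. One is obtained by doubling $k$ until a path is found.

The idea of the proof is to charge a price $\tau>0$ for each link. Put
$$
\Phi(\tau)=\min_P\{J(P)+\tau m(P)\},
$$
the minimum being over paths from $x_0$ to $x_f$. When finite, it is attained by compactness, and Theorem 3.1 gives a reduced minimizer $P_\tau$. This path is simple, because removing a loop lowers the cost and adds no link. We show that it has only $O(\log(1/\tau))$ links.

### 4.1 Flows of arbitrary strength

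In a strong flow, a small change to a trajectory can make it infeasible. Even approximation by finitely many links therefore needs proof.

**Lemma 4.2.** *If $x_0$ and $x_f$ are not singular, then $\inf_kJ_k=J^*$.*

In the next two lemmas, assume $\Phi(\tau)\le2J^*<\infty$ and put $M=8\rho J^*$. Then $M/\tau\ge4$, and $P_\tau$ has length at most $2J^*/c$.

**Lemma 4.3.** *For every flow, $m(P_\tau)=O\big(\rho n(n+J^*/(cr_0))\log(M/\tau)\big)$.*

### 4.2 Flows slower than the vehicle

**Lemma 4.4.** *If $\bar u<V$, then $m(P_\tau)=O(\mu n^3\log(M/\tau))$.*

**Remark 4.1.** This lemma holds, with the same proof, for any convex distance functions satisfying $\|z\|\le F_\Delta(z)\le\rho\|z\|$. Here $c=1$, $\mu\le\rho$, and $J^*$ is read as $\inf_kJ_k$. In the model of Cheng et al. (2008), a $(1+\varepsilon)$-optimal path therefore needs only $O(\mu n^3\log(\rho n/\varepsilon))$ links. The number of convex programs needed to find it is polynomial in $n$, $\rho$ and $\log(1/\varepsilon)$.

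### 4.3 Travel time and quadratic energy

Suppose $\bar u<V$. The greatest ground speed at angle $\theta$ to a flow $u$ is
$$
s(\theta)=\|u\|\cos\theta+\sqrt{V^2-\|u\|^2\sin^2\theta},
$$
and $\max|s'/s|=\|u\|/\sqrt{V^2-\|u\|^2}$. For travel time, $F_\Delta=1/s$ on unit vectors.

For energy, $F_\Delta$ equals either $(V^2+C)/s$ or $2\sqrt{\|u\|^2+C}-2\|u\|\cos\theta$, according as the speed limit is active or not (Zhai et al. 2019, Section 3.2). The logarithmic derivative of the second expression is at most $\|u\|/\sqrt C$ in absolute value. Hence $\mu\le\bar\mu$, where
$$
\bar\mu=\frac V{\sqrt{V^2-\bar u^2}}\ \ \text{(time, with equality)},\qquad
\bar\mu=\max\Big\{\frac V{\sqrt{V^2-\bar u^2}},\sqrt{1+\frac{\bar u^2}C}\Big\}\ \ \text{(energy)}.
$$

For these two costs the subproblems can be replaced by linear programs, which gives bounds in the bit model.

**Theorem 4.5.** *Let the data be rational, and let the cost be time or energy.*

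*(i) For any flow with $J_k<\infty$ and any $0<\delta<1$, one can compute a trajectory from $x_0$ to $x_f$ with at most $k$ links, controls $\|v\|\le V+\delta$, and cost at most $(1+\delta)J_k$. The running time is polynomial in the input size, $k$ and $\log(1/\delta)$.*

*(ii) If $\bar u<V$ and $J^*<\infty$, one can compute a trajectory with $\|v\|\le V$ and cost at most $(1+\varepsilon)J^*$. The running time is polynomial in the input size, $\bar\mu$ and $\log(1/\varepsilon)$.*

## 5 Examples

We take $L=1$ and $V=1$. Cut $[-1,1]^2$ along its diagonals into four triangles. The right-hand triangle carries the flow $(a,b)$ with $0\le a<1$, and the others carry its rotations by multiples of $90^\circ$. In each cell we use the correspondingly rotated coordinates. The first coordinate is then $N(x)=\|x\|_\infty$, and $\dot N=a+v_1$ almost everywhere.

### 5.1 A vortex in the plane

Let $x_0=(1,-1)$, $x_f=0$ and $b>1-a$. Since $\dot N\ge-(1-a)$, we have $J^*\ge1/(1-a)$. The control $v=(-1,0)$ attains this bound. It produces an infinite spiral, along which each cell crossing multiplies $N$ by $(b-1+a)/(b+1-a)$.

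*Singular endpoints must be excluded.* For $(a,b)=(0,2)$ we have $J^*=1$. A link arriving at the origin would need $|2+v_2|\le|v_1|$, which is impossible for $\|v\|\le1$. Thus $J_k=\infty$ for all $k$.

*The rate is sharp.* Take $(a,b)=(1-\sigma^2,\sigma)$ with $0<\sigma\le1/8$. Then $\bar u<1$, $J^*=\sigma^{-2}$ and $1/\sigma\le\mu\le2/\sigma$. We claim that
$$
J_k/J^*\ge1+\tfrac\sigma2e^{-8\sigma k}.\tag{2}
$$

Integrating $\dot N$ shows that $J(P)-J^*$ is the sum over the links of the nonnegative terms $t(1+v_1)/\sigma^2$. Here $t$ and $v$ are the duration and control of the link. Consider the first link that takes $N$ from some value $r$ to less than $(1-4\sigma)r$. Then $r\ge(1-4\sigma)^{k-1}\ge e^{-8\sigma k}$, and $\dot N\ge-\sigma^2$ gives $t>4r/\sigma$.

The second coordinate changes by $t(\sigma+v_2)\le2r$, so $v_2<-\sigma/2$. Hence $1+v_1\ge v_2^2/2>\sigma^2/8$. This link contributes more than $r/(2\sigma)$, which proves (2).

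For $\varepsilon\le\sigma^2/4$, relative error $\varepsilon$ thus requires $k\ge\frac\mu{32}\log(1/\varepsilon)$. Since $n=4$ and $\rho\le4\mu^2$, this matches Theorem 4.1 up to a constant factor. Inequality (2) also shows that a search which meets each boundary at most once cannot approach $J^*$, even though $\bar u<V$.

### 5.2 A vortex in 3D space

Take $(a,b)=(0,1/2)$ on $[-1,1]^2\times[0,1]$, with no vertical flow. Let $x_0=(0,0,0)$ and $x_f=(0,0,1)$. Then $J^*=1$, because the vehicle can move slightly off the axis, steer straight up while the flow carries it around, and return.

Suppose that a path of $k$ segments, each within a cell, takes time $T\le1+\varepsilon\le2$. Let $\omega$ be the norm of the horizontal control. From $1=\int v_3\le T-\frac12\int\omega^2$ and the Cauchy–Schwarz inequality, we get $\int\omega\le2\sqrt\varepsilon$. So $N\le2\sqrt\varepsilon$ throughout, and on each segment $\int(\frac12+v_2)\le4\sqrt\varepsilon$. Summing over the segments gives
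$$
k\ge\frac1{8\sqrt\varepsilon}-\frac12 .
$$
The logarithmic bound of Theorem 4.1 therefore fails in three dimensions.

## 6 Conclusion

In the plane, the junction method can be made deterministic and complete for flows of any strength, with a polynomial decision tree and exponential convergence. The restrictions to the plane and to nonsingular endpoints are both necessary for this rate. We have not optimized the degrees of the polynomials. The factor $B$ can be exponential in the input size, and Section 5.1 shows that this is unavoidable for algorithms that list every junction.

## Appendix

We first deduce the main theorem and then prove the statements it uses.

**Proof of Theorem 4.1.** By Lemma 4.2, $\Phi$ is finite and tends to $J^*$ as $\tau\to0$. It is also concave, increasing and unbounded. Since $J^*\ge c\|x_f-x_0\|>0$, we can choose $\tau$ with $\Phi(\tau)=(1+\varepsilon)J^*$.

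Lemma 4.3 or 4.4 gives $m(P_\sigma)\le K\log(M/\sigma)$ for all $\sigma\le\tau$, where $1\le K=O(B)$. Using $P_\sigma$ as a competitor gives $\Phi(2\sigma)-\Phi(\sigma)\le\sigma m(P_\sigma)$. Summing over $\sigma=2^{-j}\tau$ with $j\ge1$, we obtain
$$
\varepsilon J^*\le K\tau\log(4M/\tau).
$$
With $y=4M/\tau$, this yields $\sqrt y\le y/\log y\le32\rho K/\varepsilon$. Hence
$$
m(P_\tau)\le2K\log(32\rho K/\varepsilon),\qquad J(P_\tau)\le(1+\varepsilon)J^*.
$$
The assertion about Algorithm 1 now follows from Theorem 3.3. ∎

**Proof of Theorem 3.1.** Among paths of no greater cost, take one with the fewest links and, subject to that, the most junctions at vertices. It has no zero link. By subadditivity, consecutive links have different triangles.

Suppose that a leg has two successive reversals $i<j$. Move $y_i$ along $e_i$ by a signed distance $\sigma$. For $l=i+1,\dots,j-1$ in turn, move $y_l$ by the homothety centred at $e_{l-1}\cap e_l$ that takes the old $y_{l-1}$ to the new one. Keep all other junctions fixed.

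Links $i$ and $j$ lie along edges, and the links between them stay parallel to themselves. So each link vector is multiplied by an affine function of $\sigma$ equal to $1$ at $\sigma=0$. Consider the values of $\sigma$ for which these factors are nonnegative and the junctions stay on their edges. They form a compact interval with $0$ in its interior, on which the cost is affine. At one of its endpoints the cost is no larger than at $0$. There a link has vanished or one more junction has become a vertex, contrary to our choice. ∎

**Proof of Lemma 3.2.** Two chords of a triangle meet if their endpoints alternate around the boundary, coincidences being allowed.

(i) Assume that the right side is finite. Take optimal paths $(y_i)$ along $\mathcal C$ to $x$ and $(y_i')$ along $\mathcal C'$ to $a$. We claim that their $i$-th links meet for some $j\le i\le m$.

Suppose not. Disjointness in $\Delta_j$ forces $y_j$ to be strictly left of $y'_j$. Disjointness in the following triangles preserves this order up to $e_{m-1}$. But then the endpoints of $y_{m-1}x$ and $y'_{m-1}a$ alternate, a contradiction.

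Replace the two meeting links by $y_{i-1}y_i'$ and $y'_{i-1}y_i$, and exchange the remainders of the paths. Splitting at the meeting point and using sublinearity shows that the total cost does not increase. The new paths follow $\mathcal C$ to $a$ and $\mathcal C'$ to $x$.

(ii) Take paths of finite cost to interior points of the two exits. Prolong their last links to the line through $a$ parallel to $e_{m-1}$. One prolongation ends weakly left of $a$ and the other weakly right. Some convex combination of the two junction lists therefore ends at $a$. It follows $\mathcal C$, and its cost is finite by sublinearity. ∎

**Proof of Theorem 3.3.** Each level of Grow has at most $3n$ groups. By construction and Lemma 3.2(ii), at most one member of each group has two extensions. So $|\mathcal A_{m+1}|\le|\mathcal A_m|+3n$, and one call produces $O(nk^2)$ sequences. Step 1 makes $O(n)$ calls and step 2 makes $O(n^2k^2)$. Each sequence needs $O(1)$ subproblems, which gives the stated count.

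*Claim.* Let $P$ be a path of finite cost that ends at $x$ and follows an extension of $\mathcal R$ of length $m\le k$. Suppose that this extension has no reversal at indices $i\ge\ell$, and that $y_\ell,\dots,y_{m-1}$ are not vertices. Then some $\mathcal C\in\mathcal A_m$ with the same last two triangles satisfies
$$
f_{\mathcal C}(x)\le J(P)+(m-\ell)\eta .
$$

This is clear for $m=\ell$. To pass from $m$ to $m+1$, apply the claim to the first $m$ links and obtain $\mathcal C$. It reaches the exit containing $y_m$. If $\mathcal C$ is extended through that exit, append the last link of $P$.

Otherwise its group has a leader $\mathcal W$, and Lemma 3.2(i) gives
$$
f_{\mathcal C}(a)+f_{\mathcal W}(y_m)\le f_{\mathcal C}(y_m)+f_{\mathcal W}(a)<\infty .
$$
The choice of leader gives $f_{\mathcal W}(a)\le f_{\mathcal C}(a)+\eta$. Hence $f_{\mathcal W}(y_m)\le f_{\mathcal C}(y_m)+\eta$, and we use the extension of $\mathcal W$. This proves the claim.

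Now take a reduced path of cost $J_k$ with at most $k$ links. Consider a leg with $m\ge2$ links. If it has no reversal, apply the claim to a call in step 1.

If it has a reversal at $i$, first apply the claim to its initial $i$ links, and replace them by an optimal path to $y_i$ along the resulting sequence. Since $\Delta_{i+1}=\Delta_{i-1}$, the modified leg begins with a root used in step 2. Apply the claim again, with $\ell=i+1$.

In both cases step 3 creates an arc of size $m$ whose weight exceeds the cost of the leg by at most $m\eta$. The same is immediate for $m=1$. Summing over the legs completes the proof. ∎

**Proof of Lemma 4.2.** Take a trajectory of finite cost. For each vertex in turn, delete the part between its first and last visits. Each vertex is then visited at most once.

*Step 1: straightening.* A point that is not a vertex has a disk around it meeting only the edge, if any, and the triangles that contain the point. We show that an arc in this disk can be replaced by at most three links at no extra cost. Jensen's inequality handles an arc that misses the edge $e$. It also handles the parts before the first contact $p$ and after the last contact $q$.

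If $p=q$, delete the middle part. Otherwise let $z=(q-p)/\|q-p\|$ and $\varphi=\min_{\Delta\supset e}F_\Delta(z)$. An excursion off $e$ with displacement $sz$, $s>0$, costs at least $\varphi s$. At almost every contact time we have $\dot x=sz$ for some $s$, and $L(v)\ge\varphi s$ if $s>0$. So the middle part costs at least $\varphi\|q-p\|$, the cost of one link along $e$.

Between visits to vertices, subdivide the trajectory into such arcs in a locally finite way and straighten them. Merge consecutive links in the same triangle, using lower semicontinuity for an infinite run. The result is a finite path except for finitely many *tails*. A tail is an infinite chain of links converging to a vertex $w$, forward in time (incoming) or backward (outgoing). We may assume that its junctions lie in the relative interiors of edges at $w$.

*Step 2: winding.* Call an edge at $w$ *inward* if motion along it towards $w$ has finite cost in one of its triangles. Define *outward* similarly. If an incoming tail has infinitely many junctions on an inward edge, leave it at one of them and go straight to $w$. The extra cost can be made arbitrarily small. Treat outgoing tails in the same way.

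We claim that the angle of any remaining tail about $w$ is unbounded. By time reversal, consider an incoming tail. Index the edges at $w$ by consecutive integers according to the unwound angle, and suppose that the indices of the junctions are bounded. After dropping an initial part, every index that occurs does so infinitely often. None of these edges is inward, and each triangle between them is crossed in both directions.

In the triangle between edges $j$ and $j+1$, take a forward link and a backward link of finite cost. Suppose that they multiply the distance to $w$ by $\alpha$ and $\beta$. If the forward link starts at $x$, its displacement plus a positive multiple of the backward displacement equals
$$
(\alpha\beta-1)(x-w).\tag{3}
$$
This vector has finite cost and edge $j$ is not inward, so $\alpha\beta\ge1$.

Let $\alpha_j$ be the infimum of the forward ratios. Then $\alpha_j>0$, and every backward ratio is at least $1/\alpha_j$. Choose positive weights with $\lambda_{j+1}=\lambda_j/\alpha_j$. The quantity $\lambda_j\|y-w\|$, for a junction $y$ of index $j$, never decreases along the tail. This contradicts convergence to $w$ and proves the claim.

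So a remaining tail meets every edge at $w$ infinitely often, and $w$ is interior to $\Omega$. If the tail is incoming, no edge at $w$ is inward. If it is outgoing, none is outward. In either case, every cell containing $w$ has $\|u_\alpha\|\ge V$.

*Step 3: removal.* Suppose that $w$ is $x_0$ or $x_f$. Since it is not singular, it lies in at most two cells. If there are two, they coincide near $w$ with complementary half-planes. The argument of Step 1, applied to the cells, replaces the end of the tail by at most three segments. These split into finitely many links.

Now let $w$ be an intermediate vertex. If only one tail remains at $w$, it winds around $w$ and so meets the link on the other side of the visit. Deleting the resulting loop removes the infinite part.

If both tails remain, no edge at $w$ is inward or outward. Then no triangle at $w$ can be crossed in both directions. Indeed, (3) would have to vanish, so the disk of ground velocities would contain two oppositely directed nonzero vectors. This forces $\|u_\Delta\|<V$, a contradiction.

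Both tails therefore turn monotonically and in the same sense. They are polar graphs $r_{\rm in}$ on $[\theta_0,\infty)$ and $r_{\rm out}$ on $(-\infty,\theta_1]$, tending to zero at the infinite ends. For a large integer $l$, the function $r_{\rm in}(\theta)-r_{\rm out}(\theta-2\pi l)$ is positive at $\theta_0$ and negative at $\theta_1+2\pi l$. So the tails meet, and we again delete the loop.

All these changes can be made arbitrarily close to the visits in question, so they do not interfere with one another. We obtain a finite path at arbitrarily small extra cost. ∎

**Proof of Lemma 4.3.** Write $P=P_\tau$. A link *cuts the corner* $w$ if it joins interior points of two different edges at $w$. Since $P$ is simple, it has fewer than $3n$ legs. In each leg, only the first link, the last link and the reversal can fail to cut a corner.

A *coil* is a maximal run of consecutive links cutting the same corner. Two consecutive links that cut different corners together join two disjoint edges, so their total length is at least $r_0$. Hence there are $O(n+J^*/(cr_0))$ coils. It remains to show that each has $O(\rho n\log(M/\tau))$ links.

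A coil turns monotonically about its corner $w$. Suppose that it has more than $n$ links, so that it makes a full turn. Its links in any one triangle are disjoint. The distance to $w$ therefore decreases at every return to an edge, or increases at every return. Reversing time if necessary, assume that it decreases.

Let $e$ be the edge containing the last junction of the coil, and let $p_1,\dots,p_s$ be the junctions of the coil on $e$, in order. Then $s\ge2$, and the coil has at most $sn$ links. Let $\Gamma_j$ be the turn from $p_j$ to $p_{j+1}$, and let $P'$ be the part of $P$ after $p_s$.

The link leaving $p_s$ lies in the same triangle as the link leaving $p_{s-1}$ and cannot meet it. So it ends on an edge at $w$. By maximality of the coil, it runs along $e$. Thus one direction along $e$ costs at most $\rho c$ per unit length.

Fix $j\le s-2$. The turn $\Gamma_j$ and the segment $p_jp_{j+1}$ bound a region containing $p_s$. Its interior meets only edges at $w$. There are two cases.

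- If $P'$ meets the segment, join $p_j$ or $p_{j+1}$ to the meeting point along $e$, in the direction just found.
- Otherwise $P'$ stays inside the region. Then $x_f=w$, and the last link of $P$ arrives along an edge at $w$. Join the junction of $\Gamma_j$ on that edge directly to $w$.

Since $\Gamma_j$ goes around $w$, its length is at least its greatest distance from $w$. In both cases the new link therefore costs at most $\rho J(\Gamma_j)$. It bypasses all of $\Gamma_{j+1},\dots,\Gamma_{s-1}$.

Put $S_j=\sum_{i=j}^{s-1}\big(J(\Gamma_i)+\tau m(\Gamma_i)\big)$. Minimality of $P$ gives
$$
S_{j+1}\le\rho J(\Gamma_j)+\tau\le\rho(S_j-S_{j+1}).
$$
Consequently $2J^*\ge S_1\ge(1+1/\rho)^{s-2}\tau$, and $s=O(\rho\log(M/\tau))$. ∎

**Proof of Lemma 4.4.** Again write $P=P_\tau$.

*Step 1: in a square $Q$ of side $r$, the length of $P$ is $O(\mu nr)$.* Fix a triangle $\Delta$ and put $F=F_\Delta$. The links assigned to $\Delta$ cut disjoint chords from the convex polygon $\Delta\cap Q$, which has at most seven sides. Chords contained in its boundary have total length at most $4r$. Divide the other chords into at most $42$ classes, according to the sides on which they start and end.

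Take two chords $ab$ and $a'b'$ in one class, with $ab$ traversed first. Put $z=b'-a$ and $g=\|a-a'\|+\|b-b'\|$. Then
$$
F(z)\ge F(b-a)+F(b'-a').
$$
Otherwise the two links and everything between them could be replaced by one cheaper link in $\Delta$. In particular $z\ne0$.

By (1), the right side is at least $F(z)(2-\mu g/\|z\|)$. Thus $\|z\|\le\mu g$, and each of the two chords has length at most $\|z\|+g\le2\mu g$.

Because the chords of a class are disjoint, they can be ordered so that both endpoints move monotonically along their sides. The values of $g$ for neighbouring chords then sum to at most $4r$. Each class has total length $O(\mu r)$, and we sum over classes and triangles.

*Step 2: an arc of $P$ inside an open disk $U$ containing no vertex has at most $6n$ junctions.* The arc lies in one leg. Its junctions therefore split into at most two runs in which consecutive edges $e_i,e_{i+1}$ differ.

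Each of these edges cuts $U$ in two, and distinct edges are disjoint within $U$. Let $H_i$ be the open part of $U$ on the $\Delta_{i+1}$ side of $e_i$. Within a run, the link $y_iy_{i+1}$ shows that $e_{i+1}\cap U\subset H_i$ and that $e_i\cap U$ lies on the side of $e_{i+1}$ opposite to $H_{i+1}$. So the closure of $H_{i+1}$ in $U$ is contained in $H_i$. Hence no edge occurs twice in a run.

*Step 3: counting.* Let $D(x)$ be the distance from $x$ to the nearest vertex, and let $h=\tau/(4\rho c)$. No edge carries three junctions within distance $h$ of the same vertex. Otherwise, joining the first to the third would cost at most $\tau/2$ and save a link. So $O(n^2)$ junctions have $D\le h$.

From the first junction $y$ with $D(y)>h$, follow $P$ until it reaches distance $D(y)/2$ from $y$. Repeat from the next uncovered junction with $D>h$, and continue in this way. The resulting arcs are disjoint and lie in $\{D>h/2\}$. Each has at most $6n$ junctions by Step 2, and $\int ds/D\ge1/3$ along each. Therefore
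$$
m(P)\le O(n^2)+18n\int_{P\cap\{D>h/2\}}\frac{ds}{D}.
$$
The set $\{r/2<D\le r\}$ is covered by $3n$ squares of side $2r$. By Step 1, it contributes $O(\mu n^2)$ to the integral. Since $D\le2J^*/c$ on $P$, only $O(\log(M/\tau))$ dyadic values of $r$ are needed. ∎

**Proof of Theorem 4.5.** We use Theorem 6.4.9 of Grötschel, Lovász and Schrijver (1988). Suppose that a polyhedron is defined by rational inequalities of bounded encoding length and has an exact separation oracle. Then linear optimization over it, including the test for emptiness, takes oracle-polynomial time in the dimension, that bound and the size of the objective.

(i) Let $h=2^{-\nu}V$ for a positive integer $\nu$, and let $G=h\mathbb Z^2\cap[-V,V]^2$. Define the convex function
$$
q(v)=\max_{g\in G}\big(2g\cdot v-\|g\|^2\big)=\|v\|^2-\operatorname{dist}(v,G)^2\ge0 .
$$
On $[-V,V]^2$ we have $0\le\|v\|^2-q(v)\le h^2/2$. Replace the control disk by $\{v\in[-V,V]^2:q(v)\le V^2\}$. For energy, also replace $L$ by $q+C$. The new link costs are sublinear, lower semicontinuous and at most $F_\Delta$, so Theorem 3.3 applies to them.

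For a fixed cell sequence, the new problem is a linear program. Besides the conditions on the junctions, its constraints are
$$
y_i-y_{i-1}=t_iu_{\Delta_i}+p_i,\qquad\|p_i\|_\infty\le Vt_i,\qquad
2g\cdot p_i-\|g\|^2t_i\le\xi_i\le V^2t_i\quad(g\in G).
$$
The objective is $\sum t_i$ or $\sum(\xi_i+Ct_i)$. The constraints indexed by $G$ are separated by rounding $p_i/t_i$ to $G$, and the case $t_i=0$ is trivial. Whether an edge is reached is decided by minimizing and maximizing the position of the endpoint on it.

All subproblems are thus solved with $\eta=0$, in time polynomial in the input size, $k$ and $\nu$. The output has $\|v\|\le V+h$. Its true cost is at most $J_k$ for time, and at most $(1+h^2/(2C))J_k$ for energy. A polynomially bounded $\nu$ gives (i).

(ii) Put $\gamma=(V^2-\bar u^2)/(2V)\le V-\bar u$ and $\theta=\gamma/(\gamma+h)$. Traverse the path from (i) with every ground velocity multiplied by $\theta$. The control becomes $v'=\theta v-(1-\theta)u$, and
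$$
\|v'\|\le\theta(V+h)+(1-\theta)(V-\gamma)=V,\qquad\|v'\|^2\le\|v\|^2+V^2h/\gamma .
$$
The time grows by the factor $1+h/\gamma$, and the energy by a factor of at most $(1+h/\gamma)(1+V^2h/(\gamma C))$. All these losses are $1+O(\varepsilon)$ for some $\nu$ polynomial in the input size and $\log(1/\varepsilon)$. Finally, choose $k$ from Theorem 4.1, using $\bar\mu$ and the bound on $\rho$ in Section 2, and rescale $\varepsilon$. ∎
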